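\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{From Ansatz to Limit Theorem:\\ Alternating Gradient Flows for Higher-Order Neurons at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks trained from small initialization acquire their features in discrete steps. Kunin et al.\ proposed an algorithm, Alternating Gradient Flows (AGF), to predict these steps, and asked whether it is the limit of gradient flow. We prove a general limit theorem for neurons whose output vanishes to order $\kappa\ge3$ in their parameters. These include quadratic neurons, gated units such as SwiGLU, and linear attention heads. For almost every initialization, gradient flow follows AGF through all of its iterations, with the predicted features, loss levels and jump times, as long as the cost minimization steps end at suitable local minima. For two-layer networks with $\kappa\le5$ and almost all labels, every local minimum is suitable, however degenerate. An example shows that local minimality cannot be dropped. The theorem also extends AGF to residual networks of any depth. We verify its hypothesis for in-context regression with linear attention and for a deep gated network learning a staircase function. By a separate argument, we prove the predicted Fourier staircase of modular addition for gradient flow on wide networks with random sign initialization, with explicit jump times, and give an analogue for every finite group.
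\end{abstract}

\section{Introduction}

A theory of feature learning should say which features a network acquires, in which order, and when. Small initialization is a natural regime in which to look for one. Training then consists of long plateaus separated by short drops, and it has been conjectured that the limiting dynamics is a greedy algorithm that moves from saddle to saddle \cite{li,jacot}.

Kunin et al.\ \cite{agf} gave this conjecture a form that applies across architectures. Their algorithm, \emph{Alternating Gradient Flows (AGF)}, lets dormant neurons ascend a utility function until one of them activates, and then lets the active neurons minimize the loss. They proved that AGF is the limit of gradient flow (GF) in diagonal linear networks, and used it as an ansatz for linear attention and modular addition. They left open whether AGF is the limit of GF in general, and how it extends beyond two layers.

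Existing proofs that follow GF through every saddle use special structure, such as diagonal parameterizations \cite{berthier,pesme,zhao}, orthogonal inputs \cite{boursier,town}, or a diagonal target tensor \cite{yarotsky}. For general data, the known theorems describe the escape from the origin \cite{li,jacot,kumar1}, or a flow that is assumed to arrive near a later saddle in a favorable position \cite{li,kumar2}. The difficulty is to join one transition to the next.

In this work we join them for every analytic architecture whose neurons have order $\kappa\ge3$. Our contributions are the following.
\begin{enumerate}
\item We prove that GF converges to AGF for as long as cost minimization ends at suitable local minima, with polynomial rates for the loss and the jump times. The theorem allows any data, width and depth. We also show that it is false without local minimality (Section~\ref{sec:main}).
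\item We verify the hypothesis at every iteration for a linear transformer and for a deep gated network. This gives unconditional descriptions of their training (Section~\ref{sec:apps}).
\item We prove that GF on a wide quadratic network with random sign initialization learns modular addition one Fourier feature at a time, in the order predicted in \cite{agf}. A version holds for all finite groups (Section~\ref{sec:group}).
\end{enumerate}
Appendix~\ref{app:related} compares these results with the closest earlier work.

\section{AGF Is the Limit of Gradient Flow for Neurons of Order $\kappa\ge3$}
\label{sec:main}

\paragraph{Setup and notations.}
The parameters are $\Theta=(\theta_1,\dots,\theta_H)$, and we call the block $\theta_i\in\R^{d_i}$ a neuron. The loss $\cL(\Theta)$ is real analytic and bounded below. We assume that the neurons have \emph{order} $\kappa$, an integer with $\kappa\ge3$. This means that for each $i$ and each value of the other neurons,
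\begin{equation}\label{eq:order}
\cL(\Theta)-\cL(\Theta|_{\theta_i=0})=O(\|\theta_i\|^\kappa)\qquad\text{as }\theta_i\to0 .
\end{equation}
We write $\Theta^\alpha(t)$ for the solution of $\dot\Theta=-\nabla\cL(\Theta)$ with $\theta_i(0)=\alpha z_i(0)$. The \emph{accelerated time} is $\tau=\alpha^{\kappa-2}t$, and primes on trajectories denote $d/d\tau$.

Two families of examples, each with an analytic loss on a finite dataset, are the following.
\begin{itemize}
\item \emph{Two-layer networks} $f(x)=\sum_i a_i\sigma(w_i^\top g_i(x))$, as in \cite{agf}, where $\sigma$ is analytic and vanishes to order $\kappa-1$ at zero.
\item \emph{Residual networks of any depth} $h_l=h_{l-1}+\sum_{i\in\text{layer }l}\phi_i(h_{l-1};\theta_i)$, where $\phi_i$ is analytic and $\phi_i=O(\|\theta_i\|^\kappa)$. A SwiGLU unit $w\,\mathrm{silu}(u^\top h)\,v^\top h$ and a linear attention head both have $\kappa=3$. Fixed analytic maps, such as an embedding, a readout or a regularized normalization, may be inserted anywhere.
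\end{itemize}

Given an active set $\cA\subseteq[H]$ with dormant complement $\cD$, write $X=(\theta_i)_{i\in\cA}$ and $\cL_\cA(X)=\cL(X,0)$. The \emph{utility} $\cU_i(\cdot\,;X)$ of $i\in\cD$ is minus the term of degree $\kappa$ in the Taylor expansion of $\cL$ in $\theta_i$ at $(X,0)$. In a two-layer network with squared loss, it is the leading part of the correlation between the neuron and the residual, as in \cite{agf}. In a deep network the residual is replaced by the error backpropagated to the neuron's layer.

\subsection{AGF at zero initialization scale}

Start from $\cA_0=\emptyset$ and $\tau_0=0$. After $k$ iterations the state consists of a time $\tau_k$, an active set $\cA_k$, its parameters $X_k$, and a vector $z_i(\tau_k)$ for each dormant neuron.

\paragraph{Step 1: Utility maximization.}
Each dormant neuron follows
\begin{equation}\label{eq:uflow}
z_i'=\nabla\cU_i(z_i;X_k).
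\end{equation}
Let $\tau_{k+1}\le\infty$ be the first time at which one of these solutions blows up. If it is finite, let $j$ be the neuron that blows up and let $v=\lim z_j/\|z_j\|$. Equation \eqref{eq:uflow} is the dormant dynamics of \cite{agf} in Cartesian coordinates. Their activation threshold $\|\theta_j\|=1$ reads $\|z_j\|=1/\alpha$, so it becomes blow-up as $\alpha\to0$.

\paragraph{Step 2: Cost minimization.}
Put $\cA_{k+1}=\cA_k\cup\{j\}$. Run GF for $\cL_{\cA_{k+1}}$ from $(X_k,\epsilon v)$ and let $\epsilon\to0$. We show that, after time shifts, these flows converge to a nonconstant solution $\gamma_{k+1}(t)$, $t\in\R$, which we call the \emph{escape orbit}. Put $X_{k+1}=\lim_{t\to\infty}\gamma_{k+1}(t)$. In \cite{agf} the new neuron is released at $\epsilon=1$. Releasing it at an infinitesimal norm, as in \cite{li,jacot}, removes this arbitrary scale.

\paragraph{Termination.}
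The derivation of AGF in \cite{agf} presupposes that the active neurons sit at a local minimum. We call $X$ a \emph{resting point} for $\cA$ if the following hold.
\begin{enumerate}
\item[(R1)] $X$ is a local minimum of $\cL_\cA$.
\item[(R2)] All minimizers near $X$ define the same utilities as $X$.
\item[(R3)] If $\kappa\ge6$, then $\|\nabla\cL_\cA\|^2\ge c\,(\cL_\cA-\cL_\cA(X))$ near $X$ for some $c>0$.
\end{enumerate}
Condition (R2) holds, for instance, if the nearby minimizers differ only by reparameterizations that preserve the function computed by each layer. Iteration $k$ \emph{succeeds} if $X_k$ exists and is a resting point for $\cA_k$. The algorithm stops when no neuron blows up or when an iteration fails. Success is a property of AGF alone and does not involve $\alpha$.

\subsection{The limit theorem}

\begin{theorem}\label{thm:main}
Let $\cL$ be as above. For Lebesgue-almost every $(z_i(0))_{i\in[H]}$, the following holds for every $k\ge0$ such that the first $k$ iterations of AGF succeed. There is $c>0$ such that, as $\alpha\to0$:
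\begin{enumerate}
\item[(i)] \emph{Plateau.} Uniformly for $\tau=\alpha^{\kappa-2}t$ in compact subsets of $(\tau_k,\tau_{k+1})$, and for all $i\notin\cA_k$,
\[
\Theta^\alpha(t)\to(X_k,0),\qquad
\cL(\Theta^\alpha(t))=\cL_{\cA_k}(X_k)+O(\alpha^c),\qquad
\theta^\alpha_i(t)/\alpha=z_i(\tau)+O(\alpha^c).
\]
\item[(ii)] \emph{Drop.} If $\tau_{k+1}<\infty$, then exactly one neuron blows up at $\tau_{k+1}$, and its direction $v$ and escape orbit $\gamma_{k+1}$ exist. There are times $t_\alpha$ such that, locally uniformly in $t\in\R$,
\[
\alpha^{\kappa-2}t_\alpha=\tau_{k+1}+O(\alpha^c),\qquad \Theta^\alpha(t_\alpha+t)\to(\gamma_{k+1}(t),0).
\]
\end{enumerate}
\end{theorem}

Nothing is assumed about the critical points of the utilities. For $\kappa\le5$ the minima $X_k$ may be non-isolated and arbitrarily degenerate. In the setting of \cite{agf}, only local minimality remains as a hypothesis.

\begin{corollary}\label{cor:two}
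Consider a two-layer network with $3\le\kappa\le5$ and squared loss on any finite set of inputs. For almost all labels and almost every initialization, the conclusions of Theorem~\ref{thm:main} hold for as long as the cost minimization steps converge to local minima.
\end{corollary}

\paragraph{Why the transitions can be joined.}
A drop takes $o(\alpha^{2-\kappa})$ time, so the other dormant neurons are frozen while it happens. They enter the next plateau as diffeomorphic images of their own initial values, and this keeps every later escape generic. Two effects must still be controlled. First, the active neurons are perturbed for a time of order $\alpha^{2-\kappa}$ and could drift along a flat valley. An energy estimate rules this out. Second, a degenerate minimum could emit several escape orbits. We prove uniqueness using the fact that a nonnegative smooth function is nearly convex where it is small. The proofs are in Appendix~\ref{app:main}.

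\paragraph{Local minimality cannot be dropped.}
If cost minimization stops at a saddle, AGF can predict a plateau that GF does not have.

\begin{proposition}\label{prop:counter}
Let $\cL(a,w)=\frac12\sum_{m=1}^2(y_m-aw_m^2)^2$ with $y_1>y_2>0$. This is one quadratic neuron on two orthonormal inputs. For almost every initialization with $a>0$, cost minimization converges to a critical point of loss $y_2^2/2$, but $\limsup_{\alpha\to0}\cL(\Theta^\alpha(\tau/\alpha))<y_2^2/2$ for every $\tau>\tau_1$.
\end{proposition}

\section{Two Settings Where Every Iteration Succeeds}
\label{sec:apps}

\paragraph{Attention-only linear transformer.}
We take the in-context regression model of \cite{zhang1,agf}. The inputs $x_1,\dots,x_{N+1}\sim\mathcal N(0,\Sigma)$ and the task $\beta\sim\mathcal N(0,I_d)$ are independent, and $y_n=\beta^\top x_n$. The covariance has eigenvalues $\lambda_1>\dots>\lambda_d>0$ and unit eigenvectors $e_m$. Head $i$ has parameters $\theta_i=(V_i,K_i,Q_i)\in\R\times\R^d\times\R^d$, and
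\[
\hat y=\sum_{n=1}^N y_nx_n^\top Mx_{N+1},\qquad M=\sum_{i=1}^H V_iK_iQ_i^\top,\qquad \cL=\tfrac12\E(y_{N+1}-\hat y)^2 .
\]
Put $A_m=(\tr\Sigma+(N+1)\lambda_m)^{-1}$ and $M_k=\sum_{m\le k}A_me_me_m^\top$.

\paragraph{AGF in action: principal component regression.}
The sequence $M_0,M_1,\dots$ was derived in \cite{zhang1,agf} from an ansatz. We prove that GF follows it.

\begin{theorem}\label{thm:attn}
Let $r=\min(H,d)$. For almost every initialization there are times $0=\tau_0<\dots<\tau_r<\tau_{r+1}=\infty$ such that $M(\tau/\alpha)\to M_k$ for $\tau\in(\tau_k,\tau_{k+1})$. Each increment $\tau_{k+1}-\tau_k$ with $k<r$ is the minimum, over the dormant heads, of the integral \eqref{eq:quad}.
\end{theorem}

\paragraph{Deep gated network.}
Let $x^1,\dots,x^H$ be independent standard Gaussian vectors in $\R^d$, and let $e_1,\dots,e_H$ now be arbitrary unit vectors. The target is the multi-index staircase \cite{abbe}
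\[
y=\sum_{l=1}^H\chi_l,\qquad \chi_l=\prod_{m\le l}\langle e_m,x^m\rangle .
\]
The network has depth $H$, with one bilinear gated unit $\theta_l=(u_l,v_l,w_l)\in\R\times\R^d\times\R$ per layer:
\[
h_0=1,\qquad h_l=w_l\,(u_lh_{l-1})\,\langle v_l,x^l\rangle,\qquad f=\sum_{l=1}^Hh_l,\qquad \cL=\tfrac12\E(y-f)^2 .
\]

\paragraph{AGF in action: layer-by-layer learning.}
Here a layer has zero utility until the layer below it is active.

\begin{theorem}\label{thm:deep}
For almost every initialization there are times $0=\tau_0<\dots<\tau_H<\tau_{H+1}=\infty$ such that $f(\tau/\alpha)\to\sum_{l\le k}\chi_l$ in $L^2$ for $\tau\in(\tau_k,\tau_{k+1})$. Under standard Gaussian initialization, the increments $\tau_k-\tau_{k-1}$, $1\le k\le H$, are independent and identically distributed.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:apps}.

\section{Gradient Flow Learns Fourier Features in the Predicted Order}
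\label{sec:group}

The analysis of modular addition in \cite{agf} assumes that a whole group of neurons activates at once and stays on one frequency. By Theorem~\ref{thm:main}(ii), at fixed width the first neuron activates alone. We show that simultaneous activation does occur, with the predicted outcome, when the weights start as random signs and the width tends to infinity first.

Let $G$ be a finite group of order $n$. An element $a$ is encoded as the translate $(a\cdot x)[c]=x[a^{-1}c]$ of a template $x\in\R^G$. We assume that $x$ has mean zero, is constant on conjugacy classes, and satisfies $x[c]=x[c^{-1}]$. The centered one-hot encoding is an example. The network and loss are
\[
f(a,b)=\sum_{i=1}^H\big(\langle u_i,a\cdot x\rangle+\langle v_i,b\cdot x\rangle\big)^2w_i,\qquad
\cL=\frac1{2n^2}\sum_{a,b}\|f(a,b)-(ab)\cdot x\|^2 .
\]
Let $P_\xi$ be the orthogonal projections of $\R^G$ onto its real isotypic components, one for each real irreducible representation $\xi$. Convolution with $x$ acts on component $\xi$ as a real scalar $\hat x[\xi]$. For $G=\mathbb Z/p$, the components are the frequency pairs $\pm\xi$, and $\hat x$ is the discrete Fourier transform.

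\begin{theorem}\label{thm:group}
Initialize all weights independently and uniformly in $\{-\alpha,\alpha\}$, where $\alpha=(\delta/H)^{1/3}$, and train by GF. There are constants $T_\xi\in(0,\infty)$, depending only on $G$ and $\xi$, with the following property. Put $\tau_\xi=n^2T_\xi/(2|\hat x[\xi]|^3)$. For every $\tau\ge0$ different from all the $\tau_\xi$, almost surely,
\[
\lim_{\delta\to0}\ \lim_{H\to\infty}f\big(a,b;\Theta(\tau/\alpha)\big)=\sum_{\xi:\ \tau_\xi<\tau}P_\xi\big((ab)\cdot x\big).
\]
If $G=\mathbb Z/p$ with $p$ an odd prime, then
\begin{equation}\label{eq:jump}
\tau_\xi=\frac{p^2\sin(\pi/2p)}{2\,|\hat x[\xi]|^3}.
\end{equation}
In that case, for fixed $\delta\le1$ and $\tau$ and all large $H$, every neuron lies within $C\alpha$ of a nonnegative multiple of a Fourier feature
\[
u[c]=\cos(2\pi\xi c/p+s_u),\qquad v[c]=\cos(2\pi\xi c/p+s_v),\qquad w[c]=\cos(2\pi\xi c/p+s_w),
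\]
with $s_u+s_v\equiv s_w+\arg\hat x[\xi]$. Replacing every neuron by this multiple changes $f$ by at most $C\delta^{1/3}$. The constant $C$ depends only on $p$ and $x$.
\end{theorem}

\paragraph{AGF in action: greedy Fourier decomposition.}
By \eqref{eq:jump}, larger Fourier coefficients are learned earlier. The plateau functions, the loss levels and the phase relation are those predicted in \cite{agf}. No assumption on resonances between frequencies is needed, because the resonant terms cancel across the population. The proof is in Appendix~\ref{app:group}.

\section{Discussion, Limitations, and Future Work}

For neurons of order at least three, Theorem~\ref{thm:main} reduces the singular limit $\alpha\to0$ to a question about an algorithm with no small parameter: where do its cost minimization steps end? The reduction works at any depth.

It does not settle every case. Neurons of order $\kappa=2$, including ReLU and tanh neurons, are not covered. We have not shown that cost minimization succeeds for generic data. It can stop at a saddle or diverge. It can also return a neuron to the origin, which \cite{agf} allows but which typically violates (R1). In all these cases Theorem~\ref{thm:main} describes GF up to and including that escape orbit, and no further. Theorem~\ref{thm:group} uses the finite support of the initialization, and its proof needs a width exponential in $|G|$. We do not know whether every iteration succeeds for modular addition at fixed width with Gaussian initialization.

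\appendix

\section{Additional Related Work}
\label{app:related}

\textbf{Saddle-to-saddle dynamics.}
Escape orbits defined by an infinitesimal release appear in \cite{li,jacot}. Kumar and Haupt analyze the first escape in homogeneous networks \cite{kumar1}. They also study flows started near sparse saddles and propose a greedy algorithm for deep networks \cite{kumar2}. Zhang, Saxe and Latham \cite{zhang2} explain the separation of timescales between neurons of order three, and argue heuristically that it repeats. The closest complete result is that of Yarotsky, Golikov and Gusev \cite{yarotsky}, who prove a greedy limit with explicit clocks for diagonal tensors. Theorem~\ref{thm:main} does not require the features to decouple. The active neurons may reorganize by an amount of order one during each drop.

\textbf{Group composition.}
Marchetti et al.\ \cite{marchetti} apply the AGF ansatz to finite groups. He et al.\ \cite{he1,he2} prove frequency and representation selection for decoupled dynamics that approximate training while the output is small. Theorem~\ref{thm:group} follows the full loss through every drop. Reducing wide networks by symmetry is a known idea \cite{hajjar}, also for modular addition \cite{tian,wang,fibers}. What we add is the small-initialization limit of the reduced system, with its jump times and features.

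\textbf{Tools.}
We use three standard facts. The first two are from \cite{loj} and the third from \cite{lee}.
\begin{enumerate}
\item[(F1)] If $E$ is analytic and $E(X_*)=0$, then $\|\nabla E\|\ge|E|^\vartheta$ near $X_*$ for some $\vartheta\in[\frac12,1)$. Consequently, gradient trajectories of an analytic function on a sphere converge.
\item[(F2)] If an analytic function $g$ vanishes on the zero set of $E$ near $X_*$, then $|g|\le C|E|^c$ near $X_*$ for some $C,c>0$.
\item[(F3)] For gradient ascent of a smooth function on a sphere, the points that converge to a critical point whose Hessian has a positive eigenvalue form a null set.
\end{enumerate}
Lemma~\ref{lem:trap} is a forced version of the stability argument in \cite{absil}. Lemma~\ref{lem:convex} is related to the inequalities of Glaeser and of Fefferman and Phong for nonnegative functions.

\section{Complete Proofs for the Limit Theorem}
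\label{app:main}

By \eqref{eq:order}, the derivatives of $\cL$ in $\theta_i$ of orders $1,\dots,\kappa-1$ vanish on $\{\theta_i=0\}$. Suppose that $\Theta$ lies in a fixed compact set and that all dormant neurons have norm at most $\varrho$. Taylor's theorem then gives
\begin{equation}\label{eq:taylor}
\dot X=-\nabla\cL_\cA(X)+O(\varrho^\kappa),\qquad
\dot\theta_i=\nabla\cU_i(\theta_i;X)+O(\varrho\|\theta_i\|^{\kappa-1})\quad(i\in\cD).
\end{equation}
Constants never depend on $\alpha$. When $\cA=\emptyset$, statements about $X$ are void.

\subsection{Utility maximization}

Let $U$ be a homogeneous polynomial of degree $\kappa$, let $z'=\nabla U(z)$, and write $\bar z=z/\|z\|$.

\begin{lemma}\label{lem:blow}
If $U(z(0))>0$, then $z$ blows up in finite time. Whenever $z$ blows up, $\bar z$ converges to a critical point $v$ of $U$ on the unit sphere, and $U(v)>0$. Call the blow-up \emph{stable} if the spherical Hessian at $v$ is negative semidefinite. The initial points with an unstable blow-up form a null set. So do those that blow up at any one given time.
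\end{lemma}

\begin{proof}
In the time $d\sigma=\|z\|^{\kappa-2}d\tau$, the direction $\bar z$ follows gradient ascent of $U$ on the sphere. Hence $U(\bar z)$ is nondecreasing. Also $\|z\|'=\kappa\|z\|^{\kappa-1}U(\bar z)$, which gives the first claim. If $z$ blows up, then $U(\bar z)$ must become positive, and $\sigma\to\infty$ because $d\log\|z\|/d\sigma$ is bounded. Now (F1) gives the limit $v$, and (F3) gives the first null set. The blow-up time is homogeneous of degree $2-\kappa\ne0$ in $z(0)$, so each finite level set meets each ray at most once and is null.
\end{proof}

Near such a $v$, in the time $s=\log\|z\|$, the direction solves $d\bar z/ds=\Psi(\bar z)$. Here $\Psi$ is the spherical gradient of $U$ divided by $\kappa U$, extended to be homogeneous of degree zero. Its derivative at $v$ vanishes on $v$ and is a positive multiple of the spherical Hessian on $v^\perp$. So for a stable blow-up and any $\beta>0$, there is a ball around $v$ on which
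\begin{equation}\label{eq:onesided}
\langle\Psi(\omega)-\Psi(\tilde\omega),\omega-\tilde\omega\rangle\le\beta\|\omega-\tilde\omega\|^2 .
\end{equation}

\subsection{Cost minimization}

Let $X_*$ be a local minimum of $\cL_\cA$ and put $E=\cL_\cA-\cL_\cA(X_*)$. Any solution of $\dot X=-\nabla E(X)+F(t)$ satisfies
\begin{equation}\label{eq:energy}
\dot E=\langle F-\dot X,\dot X\rangle\le-\tfrac12\|\dot X\|^2+\tfrac12\|F\|^2 .
\end{equation}

\begin{lemma}[No drift]\label{lem:trap}
For every $K>0$ there are $C,c,\epsilon_0>0$ with the following property. Let $\varrho:[0,t_1]\to(0,\epsilon_0]$ be continuous and nondecreasing, and let it spend time at most $Kr^{2-\kappa}$ in $[r,2r]$ for every $r>0$. Suppose that $\|F\|\le K\varrho^\kappa$ and $\|X(0)-X_*\|\le\epsilon_0$. Then for $t\le t_1$,
\[
\|X(t)-X_*\|\le C\big(\|X(0)-X_*\|^c+\varrho(t)\big),\qquad
E(X(t))\le\max\big\{K\varrho(t)^\kappa,\ \min\{E(X(0)),2/t\}\big\}.
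\]
\end{lemma}

\begin{proof}
Fix a ball around $X_*$ on which $0\le E\le1$ and (F1) holds. We prove the bounds up to the exit time from this ball. For small $\epsilon_0$, the first bound then shows that there is no exit.

Whenever $E\ge K\varrho^\kappa$, we have $\|\nabla E\|\ge(K\varrho^\kappa)^\vartheta\ge2\|F\|$ for small $\epsilon_0$. At such times,
\[
\dot E\le-\tfrac12\|\nabla E\|^2\le-\tfrac12E^2,\qquad \|\dot X\|\le\tfrac32\|\nabla E\|\le-3E^{-\vartheta}\dot E .
\]
Since $\varrho$ is nondecreasing, the times with $E>K\varrho^\kappa$ form an initial interval. This proves the bound on $E$. The path length on that interval is at most $CE(X(0))^{1-\vartheta}$.

Split the remaining times up to $t$ into intervals $J$ on which $\varrho\in[r,2r]$, with $r=2^{-m}\varrho(t)$ and $m\ge1$. On $J$ we have $E\le Cr^\kappa$, so \eqref{eq:energy} gives $\int_J\|\dot X\|^2\le Cr^\kappa$. By Cauchy--Schwarz, the length on $J$ is at most $C(r^{2-\kappa}r^\kappa)^{1/2}=Cr$. These lengths sum to at most $C\varrho(t)$.
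\end{proof}

\begin{lemma}[Near convexity]\label{lem:convex}
For all $X,\tilde X$ near $X_*$,
\[
\langle\nabla E(X)-\nabla E(\tilde X),X-\tilde X\rangle\ge-C\sqrt{E(X)+E(\tilde X)}\;\|X-\tilde X\|^2 .
\]
\end{lemma}

\begin{proof}
Write $X=m+\ell e$ and $\tilde X=m-\ell e$ with $\|e\|=1$. The function $g(u)=E(m+ue)+E(m-ue)$ is even and nonnegative on a fixed interval around zero. Define $h$ by $h(u^2)=g(u)$. Then $h'(u^2)=\frac12\int_0^1g''(tu)\,dt$. Since $|g'''(u)|\le C|u|$, it follows that $|h''|\le C$.

Put $\epsilon=h(\ell^2)=E(X)+E(\tilde X)$. For small $\eta>0$,
\[
0\le h(\ell^2+\eta)\le\epsilon+\eta h'(\ell^2)+C\eta^2 .
\]
Dividing by $\eta$ and letting $\eta\downarrow\sqrt\epsilon$ gives $h'(\ell^2)\ge-C\sqrt\epsilon$. The left side of the claim equals $2\ell g'(\ell)=4\ell^2h'(\ell^2)$.
\end{proof}

\begin{lemma}[Uniqueness of the escape orbit]\label{lem:unique}
Let $X_*$ be a resting point for $\cA$, let $j\notin\cA$, and let $v$ be the direction of a stable blow-up for $U=\cU_j(\cdot\,;X_*)$. Write $\theta_j=\rho\omega$ with $\rho>0$ and $\|\omega\|=1$. Up to a time shift, GF for $\cL_{\cA\cup\{j\}}$ has at most one solution such that, as $t\to-\infty$,
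\begin{equation}\label{eq:ancient}
X\to X_*,\qquad\rho\to0,\qquad\|\omega-v\|=O(\rho^c)\ \text{ for some }c>0 .
\end{equation}
\end{lemma}

\begin{proof}
With $s=\log\rho$, the flow has the form
\[
\dot X=-\nabla E(X)+\rho^\kappa F_1,\qquad \dot\rho=\rho^{\kappa-1}q,\qquad d\omega/ds=\Psi_1 .
\]
Here $F_1,q,\Psi_1$ are smooth functions of $(X,\rho,\omega)$ near $(X_*,0,v)$. They satisfy $q(X_*,0,v)=\kappa U(v)>0$ and $\Psi_1(X_*,0,\cdot)=\Psi$. In particular, $dt\asymp\rho^{1-\kappa}d\rho$ near $t=-\infty$.

Integrating \eqref{eq:energy} from $-\infty$ gives
\[
E(X(t))+\tfrac12\int_{-\infty}^t\|\dot X\|^2\le C\rho^{\kappa+2}.
\]
Cauchy--Schwarz on dyadic ranges of $\rho$ gives $\int_{-\infty}^t\|\dot X\|\le C\rho^2$. Also $\int_{-\infty}^t\rho^\kappa\le C\rho^2$. Therefore
\begin{equation}\label{eq:integrable}
\|X-X_*\|\le C\rho^2,\qquad\int_{-\infty}^t\|\nabla E\|<\infty,\qquad\int_{-\infty}^t\sqrt E<\infty .
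\end{equation}
For $\kappa\le5$, the last integral is at most $C\int_0^\rho r^{(4-\kappa)/2}dr$. For $\kappa\ge6$, it is bounded by the second integral because of (R3).

Now take two solutions and compare them at equal $s$. Let $\Delta X$ and $\Delta\omega$ be their differences. We have $dX/ds=\rho^{2-\kappa}q^{-1}(-\nabla E+\rho^\kappa F_1)$, so Lemma~\ref{lem:convex} gives
\[
\frac d{ds}\|\Delta X\|\le b(s)\big(\|\Delta X\|+\|\Delta\omega\|\big),\qquad
b=C\rho^{2-\kappa}\Big(\sqrt{E(X)+E(\tilde X)}+\|\nabla E(\tilde X)\|\Big)+C\rho^2 .
\]
By \eqref{eq:integrable}, $b$ is integrable at $s=-\infty$. Fix $\beta\in(0,1)$. By \eqref{eq:onesided} and the smoothness of $\Psi_1$, for all sufficiently negative $s$,
\[
\frac d{ds}\|\Delta\omega\|\le2\beta\|\Delta\omega\|+C\|\Delta X\| ,
\]
with $C$ independent of $\beta$. Hence $D=\|\Delta X\|+\beta\|\Delta\omega\|$ satisfies $dD/ds\le(C\beta+b/\beta)D$, and
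\[
D(s)\le C_\beta\,e^{C\beta(s-s_0)}D(s_0).
\]
By \eqref{eq:ancient} and \eqref{eq:integrable}, $D(s_0)=O(e^{cs_0})$ for some $c>0$. Choose $\beta$ with $C\beta<c$ and let $s_0\to-\infty$. This gives $D=0$.
\end{proof}

\subsection{One iteration}

\begin{proposition}\label{prop:step}
Let $X_*$ be a resting point for $\cA$. Let $z_i$, $i\in\cD$, solve $z_i'=\nabla\cU_i(z_i;X_*)$, with first blow-up time $T\le\infty$. Consider solutions of GF, indexed by $\alpha$, and put $Z_i=\theta_i/\alpha$. Assume that for some $c_0\in(0,1)$,
\begin{equation}\label{eq:entry}
X(0)\to X_*,\qquad E(X(0))=O(\alpha^{c_0}),\qquad Z_i(0)=z_i(0)+O(\alpha^{c_0}).
\end{equation}
Then there is $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Uniformly for $\tau$ in compact subsets of $[0,T)$, we have $X\to X_*$, $E(X)=O(\alpha^{c_0})$ and $Z_i=z_i+O(\alpha^c)$.
\item[(b)] Suppose that $T<\infty$, that only $z_j$ blows up at $T$, and that its blow-up is stable with direction $v$. Then a solution $\gamma$ satisfying \eqref{eq:ancient} exists. There are times $t_\alpha$ with $\alpha^{\kappa-2}t_\alpha=T+O(\alpha^{c/2})$ such that $\Theta(t_\alpha+\cdot)\to(\gamma,0)$ locally uniformly.
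\item[(c)] Suppose also that $\gamma$ converges to a local minimum $X_{**}$ of $\cL_{\cA\cup\{j\}}$. Then \eqref{eq:entry} holds at time $t_\alpha+\alpha^{-1/2}$ for $\cA\cup\{j\}$, $X_{**}$ and $(z_i(T))_{i\in\cD\setminus\{j\}}$, with some positive exponent.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $U_i=\cU_i(\cdot\,;X_*)$. By (R2) and (F2), the coefficients of $\cU_i(\cdot\,;X)-U_i$ are bounded by a constant times a positive power of $E(X)$. Suppose that Lemma~\ref{lem:trap} applies with initial energy $O(\alpha^{c_0})$, and that $\varrho$ bounds the dormant norms. Then \eqref{eq:taylor} becomes
\begin{equation}\label{eq:dormant}
\dot\theta_i=\nabla U_i(\theta_i)+O\big((\alpha^c+\varrho^c)\|\theta_i\|^{\kappa-1}\big).
\end{equation}
The exponent $c\in(0,c_0]$ depends only on $\cL$, $X_*$ and $c_0$. We fix it now.

\emph{(a)} Fix $T'<T$, and let $M'$ exceed by $1$ the norms of all $z_i$ on $[0,T']$. Stop the flow if some $\|Z_i\|$ reaches $M'$ or if $X$ leaves a fixed ball around $X_*$. Up to the stopping time, and for $\tau\le T'$, Lemma~\ref{lem:trap} applies with the constant function $\varrho=M'\alpha$. It gives the claims on $X$ and $E$. By \eqref{eq:dormant}, $Z_i'=\nabla U_i(Z_i)+O(\alpha^c)$, so Gr\"onwall's inequality gives $Z_i=z_i+O(\alpha^c)$. For small $\alpha$, the flow is therefore not stopped before $T'$.

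\emph{(b)} Choose a ball $B$ around $v$ on which $U_j\ge U_j(v)/2$ and \eqref{eq:onesided} holds with $\beta=c/2$. Let $M$ exceed by $1$ the norms of the $z_i$, $i\ne j$, on $[0,T]$. Choose $T'<T$ so that on $[T',T)$ we have $\|z_j\|>2M$ and $\bar z_j$ lies in the concentric ball of half the radius. Part (a) brings us to accelerated time $T'$.

Write $\theta_j=\rho\omega$. Continue until $\rho$ reaches a small constant $\rho_0$, but stop earlier if $\omega$ leaves $B$, if $X$ leaves a small fixed ball around $X_*$, or if $\|Z_i\|=M$ for some $i\ne j$. Before stopping, $\rho$ is the largest dormant norm, and \eqref{eq:taylor} gives $\dot\rho\asymp\rho^{\kappa-1}$. So Lemma~\ref{lem:trap} applies with $\varrho=\rho$. It yields \eqref{eq:dormant} and
\begin{equation}\label{eq:xclose}
\|X-X_*\|\le o(1)+C\rho .
\end{equation}
Use $s=\log(\rho/\alpha)$ as time, and parameterize $\bar z_j$ by $s=\log\|z_j\|$. Then
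\[
\frac{d\omega}{ds}=\Psi(\omega)+O(\alpha^c+\rho^c),\qquad
\frac{d\tau}{ds}=\frac{e^{-(\kappa-2)s}}{\kappa U_j(\omega)+O(\alpha^c+\rho^c)} .
\]
The solution $z_j$ obeys the same equations without the error terms, and the initial discrepancy is $O(\alpha^c)$. By \eqref{eq:onesided} and $e^s\le1/\alpha$,
\begin{equation}\label{eq:dirclose}
\|\omega(s)-\bar z_j(s)\|\le C\big(\alpha^ce^{cs/2}+\rho^c\big)\le C\big(\alpha^{c/2}+\rho^c\big).
\end{equation}
We have $\rho^c=\alpha^ce^{cs}$ and $c<\kappa-2$. Integrating the equation for $\tau$ therefore shows that $Z_j$ and $z_j$ reach each value of $s$ at accelerated times that differ by $O(\alpha^{c/2})$. It also gives $\int\rho^c\,d\tau=O(\alpha^c)$. The other $z_i$ extend slightly beyond $T$, so \eqref{eq:dormant} and Gr\"onwall's inequality give $Z_i=z_i+O(\alpha^c)$ for $i\ne j$.

The constants in \eqref{eq:xclose} and \eqref{eq:dirclose} do not depend on $\rho_0$. So for small $\rho_0$ and then small $\alpha$, no early stop occurs. Let $t_\alpha$ be the time at which $\rho=\rho_0$. The solution $z_j$ reaches norm $\rho_0/\alpha$ at time $T-O(\alpha^{\kappa-2})$. Hence $\alpha^{\kappa-2}t_\alpha=T+O(\alpha^{c/2})$, and $Z_i=z_i(T)+O(\alpha^{c/2})$ at time $t_\alpha$ for $i\neq j$.

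The points $\Theta(t_\alpha)$ are bounded, and the duration in $t$ of the phase just analyzed tends to infinity. Every sequence $\alpha\to0$ therefore has a subsequence along which $\Theta(t_\alpha+\cdot)$ converges locally uniformly to a solution defined on $\R$. In this solution $\theta_i=0$ for $i\in\cD\setminus\{j\}$, and $\rho(0)=\rho_0$. For $t\le0$ it satisfies $\dot\rho\asymp\rho^{\kappa-1}$, $\|X-X_*\|\le C\rho$ and $\|\omega-v\|\le C\rho^c$. The last bound follows from \eqref{eq:dirclose} and $\bar z_j(s)\to v$. Thus \eqref{eq:ancient} holds, and by Lemma~\ref{lem:unique} all subsequential limits coincide.

\emph{(c)} Fix a large $R$. At time $t_\alpha+R$ the enlarged active block equals $\gamma(R)+o(1)$. While $\Theta$ stays in a compact set, $\|\dot\theta_i\|\le C\|\theta_i\|^{\kappa-1}$. So the remaining $Z_i$ change by $O(\alpha^{1/2})$ during a time $\alpha^{-1/2}$. Apply Lemma~\ref{lem:trap} at $X_{**}$ on $[t_\alpha+R,\,t_\alpha+\alpha^{-1/2}]$ with $\varrho=M\alpha$. The flow stays in a compact set. At the end, the energy is $O(\alpha^{1/2})$, and the distance to $X_{**}$ is at most $C\|\gamma(R)-X_{**}\|^{c'}+o(1)$, with $C,c'>0$ independent of $R$. Letting $R\to\infty$ shows that this distance tends to zero.
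\end{proof}

Apply (b) to $\cL_{\cA\cup\{j\}}$ with $\alpha=\epsilon$ and $z_j(0)=v$. This shows that $\gamma$ is the limit of the flows started at $(X_*,\epsilon v)$, so it is the escape orbit of Step 2.

\subsection{All iterations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that, for almost every initialization, the first blow-up at each stage is unique and stable. Assume this for the first $k$ iterations. Fix distinct indices $j_1,\dots,j_k$ and the initial values of these neurons. A neuron does not affect the others in AGF before it activates. So if AGF activates $j_1,\dots,j_k$ in this order, then $\tau_1,\dots,\tau_k$ and $X_1,\dots,X_k$ depend only on the fixed values.

For every other $i$, the map $z_i(0)\mapsto z_i(\tau_k)$ is then a composition of flows of fixed polynomial vector fields. It is a diffeomorphism between open sets, so preimages of null sets are null. By Lemma~\ref{lem:blow}, the dormant states that lead to a tie or to an unstable blow-up form a null set. All the objects involved are obtained by countably many limits, so they are measurable. Fubini's theorem and a finite union over $(j_1,\dots,j_k)$ finish the induction.

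Condition \eqref{eq:entry} holds at time zero with $\cA=\emptyset$. By Proposition~\ref{prop:step}(c), after each successful iteration $k$ it holds again at an accelerated time $\tau_k+O(\alpha^c)$. Parts (a) and (b) then give (i) and (ii). For the loss we use $\cL(\Theta)=\cL_\cA(X)+O(\alpha^\kappa)$ on the plateau.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Up to normalization, $\cL_\cA(X)=\frac12\|y-\Phi_\cA(X)\|^2$, where $\Phi_\cA(X)$ is the vector of outputs. The utilities depend on $X$ only through $\Phi_\cA(X)$. Let $B$ be a closed ball with rational center and radius. The squared distance from $y$ to the compact set $\Phi_\cA(B)$ is locally Lipschitz, hence differentiable for almost every $y$. At such a $y$, its gradient equals $2(y-f)$ for every nearest point $f$, so the nearest point is unique. Discard the exceptional labels for all $\cA$ and $B$.

Any local minimum minimizes $\cL_\cA$ over some such ball that contains it in its interior. All nearby minimizers therefore have the same outputs, which is (R2).
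\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The utility flow is $a'=\sum_my_mw_m^2$ and $w_m'=2y_maw_m$. If $a>0$ and $w_1w_2\ne0$, it blows up with $\int a=\infty$, so $w_2/w_1\to0$. The escape orbit lies on a ray $w_2=0$, $w_1^2=2a^2$, $a>0$. It converges to the point $X_1$ of this ray with $aw_1^2=y_1$, where the loss is $y_2^2/2$.

By Proposition~\ref{prop:step} and its proof, GF enters any given neighborhood of $X_1$ at accelerated time $\tau_1+o(1)$, and until then $a>0$ and $aw_2^2<y_2$. Since $\dot w_2=2a(y_2-aw_2^2)w_2$, it arrives with $|w_2|\ge c\alpha$. In a small fixed ball around $X_1$, $|w_2|$ grows exponentially. So GF leaves this ball within time $O(\log(1/\alpha))$.

Put $E=\cL-\cL(X_1)$. By (F1), the length of this passage is at most $C(|E_{\rm in}|^{1-\vartheta}+|E_{\rm out}|^{1-\vartheta})$. The length is bounded below, $|E_{\rm in}|$ can be made arbitrarily small, and $E_{\rm out}\le E_{\rm in}$. Hence $E_{\rm out}$ is at most a negative constant.
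\end{proof}

\section{Complete Proofs for Linear Attention and the Deep Gated Network}
\label{app:apps}

\begin{proof}[Proof of Theorem~\ref{thm:attn}]
Gaussian fourth moments give $\Gamma:=\E(\sum_{n\le N}x_nx_n^\top)^2=N\Sigma\,(\tr(\Sigma)I+(N+1)\Sigma)$. Therefore
\[
\cL=\tfrac12\tr\Sigma-N\tr(\Sigma^2M)+\tfrac12\tr(M^\top\Gamma M\Sigma)=\text{const}+\tfrac12\|\Gamma^{1/2}(M-M_d)\Sigma^{1/2}\|_F^2 .
\]
The squared singular values of $\Gamma^{1/2}M_d\Sigma^{1/2}$ are $N\lambda_m^2A_m$, and they decrease strictly in $m$. By the Eckart--Young theorem, $M_k$ is the unique minimizer among matrices of rank at most $k$. The utilities depend only on $M$. So any $k$ heads that realize $M_k$ form a resting point.

Assume inductively that $k<r$, that $M=M_k$, and that the $m$th active head has key and query parallel to $e_m$.

\emph{Utility maximization.} In the basis $e_m$, the utility of a dormant head is $V\sum_{m>k}c_mK[m]Q[m]$, where $c_m=N\lambda_m^2$. Let $\zeta=\int_{\tau_k}^\tau V$, and let $P_m^\pm$ be the values of $(K[m]\pm Q[m])/2$ at $\tau_k$. For $m>k$ these combinations evolve as $P_m^\pm e^{\pm c_m\zeta}$. Hence
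\[
\zeta''=\tfrac12\,\frac{dW}{d\zeta},\qquad W(\zeta)=\sum_{m>k}\Big((P_m^+)^2e^{2c_m\zeta}+(P_m^-)^2e^{-2c_m\zeta}\Big),
\]
and $V^2-W(\zeta)$ is conserved. Outside a null set of states, $P^\pm_{k+1}\ne0$ and $V(\tau_k)^2\ne W(0)-\min W$. The Fubini argument in the proof of Theorem~\ref{thm:main} lets us assume both. Then $W$ is strictly convex and grows exponentially at both ends. So $\zeta$ turns at most once and reaches $\pm\infty$ after the finite time
\begin{equation}\label{eq:quad}
\int\frac{|d\zeta|}{\sqrt{V(\tau_k)^2+W(\zeta)-W(0)}},
\end{equation}
where the integral is taken along its path. The mode $k+1$ dominates, so the limiting direction is $(\pm1,\pm e_{k+1},\pm e_{k+1})/\sqrt3$, with signs whose product is positive.

\emph{Cost minimization.} When the new head lies on this ray, $M=M_k+g^3e_{k+1}e_{k+1}^\top$ with $g>0$. The matrix $\nabla_M\cL$ is then diagonal, and its first $k$ diagonal entries vanish. So the old heads do not move, the new head stays on its ray, and $g^3\to A_{k+1}$. Iteration $k+1$ succeeds with $M=M_{k+1}$.

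After $r$ iterations, either no head is dormant or all utilities vanish. Theorem~\ref{thm:main} now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Both $h_l$ and $\chi_l$ are multilinear in $x^1,\dots,x^l$. Terms with different $l$ are orthogonal, so $\cL=\frac12\sum_l\E(h_l-\chi_l)^2$. This polynomial satisfies \eqref{eq:order} with $\kappa=3$. Assume inductively that $\cA_k=[k]$ and that $\theta_l=(\pm1,\pm e_l,\pm1)$ for $l\le k$, with signs whose product is positive. Then $h_l=\chi_l$ for $l\le k$. These identities characterize the global minimizers of $\cL_{\cA_k}$ and determine the utilities, so this is a resting point.

\emph{Utility maximization.} Layers above $k+1$ have zero utility, and layer $k+1$ has utility $uw\langle v,e_{k+1}\rangle$. This is the one-mode case of the previous proof. For almost every initial value, layer $k+1$ blows up in a direction of the required form. It did not move before $\tau_k$, so $\tau_{k+1}-\tau_k$ is a fixed function of the initial value of $(u,\langle v,e_{k+1}\rangle,w)$. This gives the claim on the increments.

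\emph{Cost minimization.} The subspace $\theta_l=g_l\cdot(\pm1,\pm e_l,\pm1)$, $l\le k+1$, is invariant and contains the escape orbit. On it, the loss is a constant plus $\frac12\sum_{l\le k+1}(1-B_l)^2$, where $B_l=(g_1\cdots g_l)^3$. Along the orbit this sum of squares decreases strictly from $1$. For $t\ge0$, the vector $B$ therefore stays in a compact subset of $(0,2)^{k+1}$. There the map $g\mapsto B$ is a diffeomorphism, so the only critical point is $g=(1,\dots,1)$, and the orbit converges to it. Every iteration succeeds, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Complete Proofs for Group Composition}
\label{app:group}

This appendix proves Theorem~\ref{thm:group}. Put $z_i=\theta_i/\alpha$ and $\tau=\alpha t$. Neurons with the same initial signs have the same trajectory. GF is therefore a polynomial ODE for the $8^n$ sign patterns, whose parameters are $\delta$ and the empirical frequencies of the patterns. These frequencies converge almost surely to the uniform distribution. By continuous dependence, it suffices to solve the ODE with uniform frequencies. Below, $\E$ is the average over patterns and $(u,v,w)$ are the components of $z$.

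\subsection{Utility maximization}

Let $e_c$ be the standard basis vectors of $\R^G$, and put
\[
C_\xi(u,v,w)=\sum_{a,b}u[a]\,v[b]\,(P_\xi w)[ab],\qquad y_\xi(a,b)=P_\xi((ab)\cdot x)=\hat x[\xi]\,P_\xi e_{ab}.
\]
The isotypic components are two-sided ideals of the group algebra. So $C_\xi$ depends only on the block $z_\xi=(P_\xi u,P_\xi v,P_\xi w)$. From now on $\xi$ ranges over the components with $\hat x[\xi]\ne0$. This excludes the constant functions, so $\sum_b(P_\xi w)[ab]=\sum_a(P_\xi w)[ab]=0$. If the residual has the form $\sum_\xi r_\xi y_\xi$, the two square terms of a neuron are orthogonal to it, and
\begin{equation}\label{eq:decoupled}
z'=\frac2{n^2}\sum_\xi r_\xi\,\hat x[\xi]^3\,\nabla C_\xi(z).
\end{equation}

Let $z_\xi(\sigma)$ follow gradient ascent of $\sgn(\hat x[\xi])C_\xi$, starting from a given pattern. Let $T_\xi$ be the least blow-up time over all patterns. By the symmetry $w\mapsto-w$, it does not depend on the sign. A nonzero trilinear form is positive at some sign pattern, so $T_\xi<\infty$ by Lemma~\ref{lem:blow}. Define
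\[
g_\xi(\sigma)=\sgn(\hat x[\xi])\,\E\,C_\xi(z_\xi(\sigma)),\qquad0\le\sigma<T_\xi .
\]
Each term of this average is nondecreasing, and at least one tends to infinity as $\sigma\uparrow T_\xi$. So $g_\xi$ increases from $g_\xi(0)=0$ to $\infty$.

\subsection{Cost minimization}

Define scalar functions by
\begin{equation}\label{eq:clock}
\sigma_\xi'=\frac{2|\hat x[\xi]|^3}{n^2}\,r_\xi,\qquad
r_\xi=1-\frac{2\delta\,|\hat x[\xi]|}{n\tr P_\xi}\,g_\xi(\sigma_\xi),\qquad\sigma_\xi(0)=0 .
\end{equation}
The solution exists for all $\tau\ge0$, with $\sigma_\xi<T_\xi$ and with $r_\xi\in(0,1]$ nonincreasing. We claim that the blocks $z_\xi(\sigma_\xi(\tau))$, with all other components held constant, solve the GF equations. They satisfy \eqref{eq:decoupled}, so it remains to check that their residual is $\sum_\xi r_\xi y_\xi$.

Consider the following orthogonal maps of $(u,v,w)$:
\begin{itemize}
\item the sign change $(u,v,w)\mapsto(u,-v,-w)$;
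\item the substitutions $a\mapsto gah^{-1}$, $b\mapsto hbk^{-1}$, $c\mapsto gck^{-1}$ in the arguments of $u,v,w$, for $g,h,k\in G$;
\item the map $(u,v,w)\mapsto(\check v,\check u,\check w)$, where $\check u[a]=u[a^{-1}]$.
\end{itemize}
Each permutes the sign patterns and preserves every $C_\xi$. So the distribution of our candidate is invariant under them at all times.

The first symmetry cancels the two square terms of the output. The other two show that $\E[u[a]v[b]w[c]]$ is a class function of $abc^{-1}$ that is invariant under inversion. Such a tensor is a linear combination of the tensors $(P_\xi e_{ab})[c]$, taken over all components. These are orthogonal, with squared norms $n\tr P_\xi$, so the coefficients are $\E C_\xi/(n\tr P_\xi)$. Encoding the two inputs multiplies component $\xi$ by $\hat x[\xi]^2$. Hence
\[
f=2\delta\sum_\xi\frac{\hat x[\xi]\,\E C_\xi}{n\tr P_\xi}\,y_\xi=\sum_\xi(1-r_\xi)\,y_\xi ,
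\]
which proves the claim.

Let $\delta\to0$ in \eqref{eq:clock}. For $\tau<\tau_\xi$, the clock $\sigma_\xi$ stays in a compact subset of $[0,T_\xi)$, so $r_\xi(\tau)\to1$. The bound $\sigma_\xi<T_\xi$ gives $\int_0^\infty r_\xi\le\tau_\xi$, so $\int_{\tau_\xi}^\infty r_\xi\to0$. By monotonicity, $r_\xi(\tau)\to0$ for $\tau>\tau_\xi$. This proves the first assertion of the theorem.

\subsection{Jump times and features for modular addition}

Let $G=\mathbb Z/p$, and abbreviate $\hat u=\sum_cu[c]e^{-2\pi i\xi c/p}$, and likewise $\hat v$ and $\hat w$. Then $C_\xi=\frac2p\operatorname{Re}(\hat u\hat v\overline{\hat w})$ and $\|P_\xi u\|^2=\frac2p|\hat u|^2$. With $\varsigma=\sgn\hat x[\xi]$, the block flow is
\[
\frac{d\hat u}{d\sigma}=\varsigma\,\overline{\hat v}\hat w,\qquad
\frac{d\hat v}{d\sigma}=\varsigma\,\overline{\hat u}\hat w,\qquad
\frac{d\hat w}{d\sigma}=\varsigma\,\hat u\hat v .
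\]
Put $R^2=(|\hat u|^2+|\hat v|^2+|\hat w|^2)/3$. The AM--GM inequality gives $dR/d\sigma\le R^2$. For $R>0$, equality holds exactly when $|\hat u|=|\hat v|=|\hat w|$ and $\varsigma\hat u\hat v\overline{\hat w}>0$.

The angles $2\pi\xi c/p$, taken modulo $\pi$, run through the multiples of $\pi/p$. So the largest value of $|\hat u|$ over sign vectors is
\[
m=\max_\phi\sum_c|\cos(2\pi\xi c/p+\phi)|
=\max_{|\phi|\le\pi/2p}\ \sum_{|j|\le(p-1)/2}\cos(\pi j/p+\phi)=\frac1{\sin(\pi/2p)} .
\]
Hence no pattern blows up before $\sigma=1/m$. The square wave $u[c]=\sgn\cos(2\pi\xi c/p)$ has $\hat u=m$, and the pattern $(u,u,\varsigma u)$ blows up at exactly $1/m$. So $T_\xi=\sin(\pi/2p)$, which is \eqref{eq:jump}.

Call a pattern \emph{extremal} for $\xi$ if its block blows up at $T_\xi$. Such a pattern has $|\hat u|=m$ initially and satisfies $dR/d\sigma=R^2$ throughout. Its block is therefore a multiple of a Fourier feature with the stated phase relation. By Parseval's identity, the squared Fourier coefficients of a sign vector sum to $p^2$, whereas $4m^2>p^2$. So a pattern is extremal for at most one frequency pair.

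All non-extremal blocks stay bounded on $[0,T_\xi]$, uniformly in $\delta$. Each neuron is thus within $C\alpha$ of its extremal block, or of zero if it has none. For an extremal block, $\varsigma C_\xi=2R^3/p$. The other terms of $g_\xi$ are bounded below, so $r_\xi>0$ gives $\delta R^3\le C$. Deleting all non-extremal blocks changes the output by at most $C\delta(1+\max R^2)\le C\delta^{1/3}$. By continuous dependence, these bounds hold for all large $H$ after enlarging $C$. \qed

\end{document}
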